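# Rank-Free Semismoothness and Smoothing Newton Convergence on Symmetric Cones under a Norm Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual estimates for fast Newton convergence on matrix cones degenerate when the solution has small nonzero eigenvalues. We prove a rank-free bound for the Newton remainder of the cone projection, which is sharp up to a constant. It implies that the Löwner operator of every Lipschitz semismooth function is semismooth from $L^q$ to $L^p$, $p<q$, on Euclidean Jordan algebras and on tracial von Neumann algebras. We apply this to monotone complementarity problems with a fixed Tikhonov term, assuming that the Jacobian is Lipschitz and bounded from $L^p$ to $L^q$ for some $1<p\le2\le q$ with $p<q$. A smoothing Newton method then converges globally and superlinearly, with no assumption on the solution. On products of orthants and semidefinite cones, after a Gaussian perturbation of size $\sigma\le1$, it reaches accuracy $\delta$ in $O(1+\log(1/\sigma)+\log\log(1/\delta))$ expected steps, independently of dimension and rank. For least-squares problems with bounded data, noisy measurements and a random trace penalty, it attains every order below two, also in infinite rank.

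**Keywords:** Symmetric cone complementarity problem; Löwner operator; Semismoothness; Noncommutative $L^p$ space; Smoothing Newton method.

**AMS Subject Classification:** 65K05, 90C33, 49J52, 46L52

**Abbreviated Title:** Rank-Free Smoothing Method for SCCP

## 1 Introduction

This paper concerns the regularized symmetric cone complementarity problem (SCCP): find $x,y$ with

$$x\in K,\qquad y=F(x)+\varepsilon x\in K,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Here $K$ is the positive cone of a Jordan algebra $\mathcal J$, the mapping $F$ is monotone, and $\varepsilon>0$. Problem (1.1) covers strongly monotone nonlinear, second-order cone and semidefinite complementarity problems, including the subproblems of Tikhonov and proximal methods. We allow the rank of $\mathcal J$ to be arbitrarily large, or infinite.

Kong, Sun and Xiu [15] carried the regularized smoothing Newton method of Hayashi, Yamashita and Fukushima [10] over to symmetric cones. Its quadratic convergence rests on strong semismoothness of Löwner operators [5, 21, 22]. The constants in that property, and the smoothing rule of [15], depend on the least modulus $\tilde\lambda(z)$ of a nonzero eigenvalue of $z=x-y$. If the spectrum fills an interval around zero as the rank grows, the guaranteed region of fast convergence vanishes. The refined remainder bound of Kang, Jiang and Yang [13] also concerns a fixed nonsingular matrix. Generic regularity [1] is qualitative, and neither the smoothed bounds for linear programs [20] nor the polynomial bound for a smoothing Newton method [6] is free of the problem size.

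For cones of nonnegative functions this difficulty is well understood. Hintermüller, Ito and Kunisch [11] and Ulbrich [23] showed that the positive part is semismooth from $L^q$ to $L^p$ across a *norm gap* $p<q$. Rates and mesh independence follow if the set where $z$ is small has small measure [12, 19, 23]. Those proofs are pointwise and do not apply when $z$ and its increment fail to commute. For noncommuting operators, Lipschitz estimates [3, 18] and differentiability theorems for differentiable functions [14] are available. To our knowledge, semismoothness at a kink inside a continuous spectrum has not been established.

We obtain the following results, in which norms are taken with respect to a normalized trace.

1. For $1<p<\infty$ and $\|h\|_\infty\le\eta$, the projection $P_K$ satisfies
$$\|P_K(z+h)-P_K(z)-\nabla P_K(z+h)h\|_p\le C\,\big\|\min\{|z|,\eta^2/|z|\}\big\|_p,$$
where $C$ depends only on $p$. The bound is sharp (Theorem 3.2 and Example 3.1).
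2. The Löwner operator of a Lipschitz, directionally differentiable function is semismooth from $L^q$ to $L^p$, $1\le p<q\le\infty$, if and only if the function is semismooth (Theorem 3.5). This joins the matrix theory to the function space theory.
3. If $F'$ has a norm gap and is Lipschitz (Assumption (A) in Section 5), a smoothing Newton method solves (1.1) globally and superlinearly, in finite or infinite rank (Theorem 6.1).
4. In two Gaussian models, the spectral counterpart of the measure condition holds with rank-free constants. Under (A), the expected number of Newton steps is then a rank-free constant plus $O(\log\log(1/\delta))$ (Theorem 6.2). The first model allows nonlinear $F$ in finite dimension, and second-order cone factors contribute the logarithm of their largest dimension. The second treats least-squares problems with bounded data on all the algebras considered.

The parameter $\varepsilon$ stays fixed, and our constants depend polynomially on $1/\varepsilon$. We claim no rank-free rate for $\varepsilon=0$.

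Section 2 collects the algebraic tools. Section 3 proves the semismoothness theorems, and Section 4 transfers them to Chen-Mangasarian smoothing functions. Section 5 studies the residual function and the spectrum of its zero. Section 6 gives the algorithm and its convergence.

We write $t_\pm=\max\{\pm t,0\}$, and $\mathrm{Lip}(g)$ for the Lipschitz constant of $g$. The letter $C$ denotes varying constants that depend only on the exponents $p,q,\alpha$ and on the smoothing function. They never depend on the algebra.

## 2 Preliminaries

### 2.1 Jordan algebras with a trace

Throughout, $(\mathcal J,\tau)$ has identity $e$ and is of one of two kinds. See [7] and [17] for background.

- **Case I.** $\mathcal J$ is a Euclidean Jordan algebra with simple components $\mathcal J_\nu$ of ranks $r_\nu$, and $\tau(x)=\sum_\nu\tau_\nu\,\mathrm{tr}(x_\nu)/r_\nu$, where $\tau_\nu>0$ and $\sum_\nu\tau_\nu=1$.
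- **Case II.** $\mathcal J$ is the self-adjoint part of a von Neumann algebra with a faithful normal tracial state $\tau$, and $x\circ y=(xy+yx)/2$.

Put $\langle x,y\rangle=\tau(x\circ y)$ and $\|x\|_p=\tau(|x|^p)^{1/p}$, and let $\|x\|_\infty$ be the spectral radius. These norms increase with $p$. Let $L^p$ be the corresponding completion of $\mathcal J$, and let $K$ be the positive cone of $L^2$. It is self-dual, and its metric projection is $P_K(z)=z_+$. We abbreviate $\tau(1_A(z))$ to $\tau(z\in A)$.

**Example 2.1** For real symmetric $r\times r$ matrices, $\tau=\mathrm{Trace}/r$, and $\tau(|z|\le t)$ is the fraction of eigenvalues in $[-t,t]$. Case II includes bounded functions and bounded Hermitian matrix fields on a probability space. It also includes the factors of type $\mathrm{II}_1$, which describe limits of large matrices.

**Lemma 2.1** *In Case I, the subalgebra generated by $e$ and any two elements has a unital, trace-preserving Jordan embedding into a finite-dimensional algebra of Case II.*

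**Proof.** The subalgebra is Euclidean, and it is special by the Shirshov-Cohn theorem [9]. It therefore has no Albert component. By the classification [7], each of its simple components embeds unitally into complex Hermitian matrices. The normalized associative trace of a simple algebra is unique, so these embeddings preserve it. Take their direct sum with the weights induced by $\tau$. □

Estimates involving two elements may thus be proved in Case II. There we use versions of two classical inequalities, due to Weyl and to Heinz.

**Lemma 2.2** *Let $a,b\in L^2$, and let $c$ be a projection with $\|c(a-b)c\|_\infty\le\eta$. Then $\tau(b>t+\eta)\le\tau(a>t)+\tau(e-c)$ for all $t\in\mathbb R$.*

**Proof.** Let $f$ be the meet of the projections $1_{(t+\eta,\infty)}(b)$, $1_{(-\infty,t]}(a)$ and $c$. If $f\ne0$, then $\tau(f(b-a)f)>\eta\tau(f)$, contrary to $f\le c$. Hence $1=\tau(e-f)\le\tau(b\le t+\eta)+\tau(a>t)+\tau(e-c)$. □

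**Lemma 2.3** *Let $c,c'$ be projections. Let $A=cAc\succeq sc$ and $B=c'Bc'\succeq s'c'$ be bounded, where $s+s'>0$. If $X=cXc'$ is square integrable and $AX+XB=Y$, then $\|X\|_\infty\le\|Y\|_\infty/(s+s')$ in the operator norm.*

**Proof.** Use $X=\int_0^\infty \exp(-tA)\,Y\exp(-tB)\,dt$. □

### 2.2 Jacobian of Löwner operator

Let $w\in L^2$, and let $k$ be a bounded symmetric real Borel function on $\mathbb R^2$. We define a self-adjoint operator $T_w[k]$ on $L^2$. In Case I, take a Jordan frame of $w$, with eigenvalues $\lambda_i$, and let $T_w[k]$ multiply the Peirce space $J_{ij}$ by $k(\lambda_i,\lambda_j)$. In Case II, apply $k$ to the commuting pair of left and right multiplications by $w$. The two definitions agree under Lemma 2.1.

The map $k\mapsto T_w[k]$ is linear, positive and multiplicative. The kernel $f(s)+f(t)$ gives $u\mapsto2f(w)\circ u$. In Case II the kernel $1_{A\times A}$ gives $u\mapsto cuc$, where $c=1_A(w)$. On functions of $w$, the operator $T_w[k]$ acts as multiplication by $k(s,s)$.

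**Definition 2.4** *Let $g:\mathbb R\to\mathbb R$ be Lipschitz, with one-sided derivatives $g'_\pm$ everywhere. Its Löwner operator is $G(w)=g(w)$, with Jacobian $\nabla G(w)=T_w[g^{[1]}]$, where*

$$g^{[1]}(s,t)=\frac{g(s)-g(t)}{s-t}\quad(s\ne t),\qquad g^{[1]}(s,s)=\frac{g'_+(s)+g'_-(s)}2 .$$

*We call $G$ semismooth from $L^q$ to $L^p$ if, for every $z\in L^2$,*

$$\|G(z+h)-G(z)-\nabla G(z+h)h\|_p=o(\|h\|_q)\qquad(h\in L^2\cap L^q,\ \|h\|_q\to0).$$

In Case I, $\nabla G(w)$ is the derivative wherever one exists. For semismooth $g$ it belongs to the inner approximation of the Clarke Jacobian in [15, Theorem 2.10]. We need one deep result from operator theory.

**Theorem 2.5** *(Potapov and Sukochev [18]; see also [3]) For $1<p<\infty$ there is $C_p\ge1$, depending only on $p$, such that for all $g$ as above and $a,b,h\in L^2$,*

$$\|G(a)-G(b)\|_p\le C_p\mathrm{Lip}(g)\|a-b\|_p,\qquad \|\nabla G(a)h\|_p\le C_p\mathrm{Lip}(g)\|h\|_p .$$

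The second bound is usually stated with the kernel set to zero on the diagonal. The diagonal part is a conditional expectation followed by multiplication by a bounded function of $a$, and it adds at most one to $C_p$. Case I follows from Lemma 2.1.

## 3 Rank-Free Semismoothness

### 3.1 Metric projection

For $z,h\in L^2$ put $w=z+h$ and $V=\nabla P_K(w)$. Since $Vw=w_+$, the Newton remainder is

$$R(z,h)\triangleq P_K(w)-P_K(z)-Vh=Vz-z_+=-(I-V)z_+-Vz_- . \tag{3.1}$$

As in [21], we square the absolute value to obtain a Lyapunov equation. Let $\Delta=|w|-|z|$, so that $2R=\Delta-(2V-I)h$. Away from $(0,0)$, the kernel of $2V-I$ is $(s+t)/(|s|+|t|)$. Hence $|w|\circ((2V-I)h)=w\circ h$. Expanding $(|w|-\Delta)^2=(w-h)^2$ now gives, in Case II,

$$|w|R+R|w|=\tfrac12(\Delta^2-h^2). \tag{3.2}$$

The operator norm of $\Delta$ has no rank-free bound in terms of $\|h\|_\infty$. The next proof shows that such a bound does hold on each dyadic spectral shell of $w$, and that this suffices.

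**Lemma 3.1** *Let $1<p<\infty$ and $\|h\|_\infty\le\eta$. Put $\psi_\eta(s)=\eta^2/(\eta+|s|)$ for $s\ne0$, and $\psi_\eta(0)=0$. Then $\|R(z,h)\|_p\le C\|\psi_\eta(z)\|_p$.*

**Proof.** We work in Case II. Write $R=R(z,h)$ and $c_*=1_{[-2\eta,2\eta]}(w)$.

*Step 1: bounds on shells.* We have $\||z|c_*\|_\infty=\|(w-h)c_*\|_\infty\le3\eta$, and therefore $\|\Delta c_*\|_\infty\le5\eta$.

Next let $\lambda>0$, $c=1_{(\lambda,2\lambda]}(w)$ and $\pi=1_{(-\infty,0)}(z)$. Then

$$z_-(\pi c)+(\pi c)w=\pi hc .$$

Lemma 2.3 gives $\|\pi c\|_\infty\le\eta/\lambda$. If $z$ is unbounded, apply the lemma with $1_{[-N,0)}(z)$ in place of $\pi$ and let $N\to\infty$. From $|z|=(e-2\pi)(w-h)$ we get

$$\Delta c=2\pi cw+(e-2\pi)hc,\qquad\text{so}\qquad\|\Delta c\|_\infty\le5\eta .$$

Changing the signs of $z$ and $w$ gives the same bound for $c=1_{[-2\lambda,-\lambda)}(w)$. Since $\|\Delta c\|_\infty^2=\|\Delta c\Delta\|_\infty$, we conclude that

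$$\|\Delta c\|_\infty^2\le50\eta^2\qquad\text{for } c=c_*\text{ and for } c=1_{(\lambda,2\lambda]}(|w|). \tag{3.3}$$

*Step 2: the part $R'=R-c_*Rc_*$.* Fix $\lambda\ge2\eta$. Put $c_{-1}=c_*$ and $c_j=1_{(2^j\lambda,2^{j+1}\lambda]}(|w|)$ for $j\ge0$. Multiply (3.2) by $c_i$ on the left and $c_j$ on the right. If $l=\max\{i,j\}\ge0$, then (3.3) and Lemma 2.3 give

$$\|c_iRc_j\|_\infty\le\frac{51\eta^2}{2^{l+1}\lambda}.$$

There are $2l+3$ pairs with maximum $l$, and $\sum_{l\ge0}(2l+3)2^{-l}=10$. Thus $\bar c=\sum_{j\ge-1}c_j$ satisfies $\|\bar cR'\bar c\|_\infty\le255\eta^2/\lambda$. Apply Lemma 2.2 first to $0$ and $\pm R'$, and then to $\pm z$ and $\pm w$. This yields

$$\tau(|R'|>255\eta^2/\lambda)\le2\tau(2\eta<|w|\le\lambda)\le2\tau(\eta<|z|\le\lambda+\eta). \tag{3.4}$$

For $\eta<|s|\le\lambda+\eta$ we have $\psi_\eta(s)\ge\eta^2/(2\lambda)$. Hence

$$\tau(|R'|>510u)\le2\tau(\psi_\eta(z)\ge u)$$

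for $0<u\le\eta/4$. For larger $u$ the left side is zero, because the middle term of (3.4) vanishes at $\lambda=2\eta$. Integrating against $pu^{p-1}du$ gives $\|R'\|_p\le1020\|\psi_\eta(z)\|_p$.

*Step 3: the corner.* Compression by $c_*$ commutes with $V$, so (3.1) gives

$$c_*Rc_*=-(I-V)(c_*z_+c_*)-V(c_*z_-c_*).$$

We have $0\preceq z_\pm\preceq\eta^{-2}(\eta e+|z|)\psi_\eta(z)(\eta e+|z|)$ and $\|(\eta e+|z|)c_*\|_\infty\le4\eta$. Therefore $\|c_*z_\pm c_*\|_p\le16\|\psi_\eta(z)\|_p$. Theorem 2.5 bounds $V$ on $L^p$, which finishes the proof. □

**Theorem 3.2** *Let $1<p<\infty$, and put $\varphi_\eta(s)=\min\{|s|,\eta^2/|s|\}$, with $\varphi_\eta(0)=0$. For all $z,h\in L^2$ and $\eta>0$,*

$$\|R(z,h)\|_p\le C\big(\|\varphi_\eta(z)\|_p+\|h1_{|h|>\eta}\|_p\big), \tag{3.5}$$

*where $C$ depends only on $p$.*

**Proof.** We keep $w=z+h$ fixed and move the base point. Put

$$z_1=z1_{|z|\le\eta},\qquad h_1=h1_{|h|>\eta},\qquad \tilde z=z-z_1+h_1 .$$

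By (3.1) and Theorem 2.5,

$$\|R(z,h)-R(\tilde z,w-\tilde z)\|_p\le2C_p\|z-\tilde z\|_p\le2C_p\big(\|\varphi_\eta(z)\|_p+\|h_1\|_p\big).$$

Since $\|w-\tilde z\|_\infty\le2\eta$, Lemma 3.1 gives $\|R(\tilde z,w-\tilde z)\|_p\le C\|\psi_{2\eta}(\tilde z)\|_p$.

For $0<u<2\eta$, the set $\{\psi_{2\eta}\ge u\}$ has the form $[-a,0)\cup(0,a]$, and for larger $u$ it is empty. Apply Lemma 2.2 with $c=1_{|h|\le\eta}$, for which $ch_1c=0$. It shows that the spectral distributions of $\tilde z$ and $z-z_1$ differ on such a set by at most $4\tau(|h|>\eta)$. Consequently

$$\|\psi_{2\eta}(\tilde z)\|_p^p\le\|\psi_{2\eta}(z-z_1)\|_p^p+4(2\eta)^p\tau(|h|>\eta)\le4^p\|\varphi_\eta(z)\|_p^p+2^{p+2}\|h_1\|_p^p .$$

These estimates give (3.5). □

**Example 3.1** Take any numbers $a_i\ge0$, and let $z$ and $h$ be block diagonal with blocks

$$\begin{pmatrix}a_i&0\\0&-a_i\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\eta\\\eta&0\end{pmatrix}.$$

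On the $i$-th block, $|w|$ is the scalar $\beta_i=(a_i^2+\eta^2)^{1/2}$. By (3.2), $R$ is the scalar $-a_i\eta^2/(2\beta_i(a_i+\beta_i))$ there. Hence $\|R(z,h)\|_p\ge\frac18\|\varphi_\eta(z)\|_p$, so (3.5) is sharp for every choice of the $a_i$ and $\eta$. For commuting $z,h$ with $\|h\|_\infty\le\eta$, one has $|R|\preceq|z|1_{|z|\le\eta}$. The tail $\eta^2/|z|$ is thus caused by noncommutativity.

**Remark 3.1** In Case I, (3.5) also holds with any element of the Clarke Jacobian $\partial P_K(z+h)$ in place of $V$. Apply it with $\eta'>\eta$ at points of differentiability tending to $z+h$, let $\eta'\downarrow\eta$, and take convex combinations.

**Definition 3.3** *An element $z$ has margin $(\alpha,\gamma)$ if $\tau(0<|z|\le t)\le(t/\gamma)^\alpha$ for all $t>0$.*

Zero eigenvalues are not counted, so a margin does not require strict complementarity. For $1<p<q\le\infty$ put

$$\omega_z(t)=\sup_{\|h\|_q\le t}\|R(z,h)\|_p,\qquad \theta_\alpha=\frac{\alpha(q-p)}{p(q+\alpha)},$$

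with $\theta_\alpha=\alpha/p$ when $q=\infty$.

**Corollary 3.4** *Let $1<p<q\le\infty$ and $z\in L^2$.*

*(i) $\omega_z(t)\le2C_pt$, and $\omega_z(t)=o(t)$ as $t\downarrow0$.*

*(ii) If $z$ has margin $(\alpha,\gamma)$ with $0<\alpha<p$, then $\omega_z(t)\le Ct(t/\gamma)^{\theta_\alpha}$.*

*(iii) If $q=\infty$ and the nonzero spectrum of $z$ has distance $\tilde\lambda>0$ from zero, then $\omega_z(t)\le Ct^2/\tilde\lambda$.*

**Proof.** The first bound in (i) is Theorem 2.5. For $\eta>t$, (3.5) and Chebyshev's inequality give

$$\omega_z(t)\le C\big(\|\varphi_\eta(z)\|_p+t(t/\eta)^{q/p-1}\big), \tag{3.6}$$

where the last term is zero if $q=\infty$. By dominated convergence, $\|\varphi_\eta(z)\|_p/\eta\to0$ as $\eta\downarrow0$. Taking $\eta=Nt$, and letting first $t\downarrow0$ and then $N\to\infty$, proves (i).

Under the margin condition,

$$\|\varphi_\eta(z)\|_p^p\le\int_0^\eta pu^{p-1}\Big(\frac{\eta^2}{u\gamma}\Big)^\alpha du=\frac p{p-\alpha}\,\eta^p\Big(\frac\eta\gamma\Big)^\alpha .$$

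For $t\le\gamma$, choose $\eta=2t(\gamma/t)^{\alpha/(q+\alpha)}$. Both terms in (3.6) are then at most $Ct(t/\gamma)^{\theta_\alpha}$. For $t>\gamma$, use (i). Finally, (iii) follows from $\|\varphi_\eta(z)\|_p\le\eta^2/\tilde\lambda$ with $\eta=2t$. □

Part (iii) recovers the strong semismoothness of $P_K$ proved in [21, 22].

### 3.2 General Löwner operators

**Theorem 3.5** *Let $g$ be Lipschitz on $\mathbb R$, with one-sided derivatives everywhere, and let $1\le p<q\le\infty$. Then $G$ is semismooth from $L^q$ to $L^p$ if and only if $g$ is semismooth on $\mathbb R$.*

**Proof.** Scalar semismoothness means that, for every $s$, we have $g'(s+t)\to g'_\pm(s)$ as $t\to0^\pm$ through points of differentiability. Necessity follows by taking $z$ and $h$ to be multiples of $e$.

For sufficiency we may increase $p$ and assume $p>1$. Fix a finite $\bar p$ with $p<\bar p\le q$, and fix $N,\beta>0$. Since $g'$ has one-sided limits, compactness gives a step function within $\beta$ of $g'$ almost everywhere on $[-N,N]$. Thus $g=g_1+g_2+g_3$, where $g_1$ is piecewise affine with finitely many breakpoints, $\mathrm{Lip}(g_2)\le\beta$, and

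$$g_3(t)=\int_0^tg'(s)1_{|s|>N}\,ds .$$

Let $R_1,R_2,R_3$ be the corresponding remainders. The function $g_1$ is an affine function plus a finite combination of functions $(t-t_i)_+$. Corollary 3.4 (i), applied at the points $z-t_ie$, gives $\|R_1\|_p=o(\|h\|_q)$. Theorem 2.5 gives $\|R_2\|_p\le2C_p\beta\|h\|_q$.

To estimate $R_3$, pass to Case II and let $c$ be the meet of $1_{(-N,N)}(z)$ and $1_{(-N,N)}(z+h)$. Then $cR_3c=0$, so $R_3=(e-c)R_3+cR_3(e-c)$. Also $\tau(e-c)\le(\|z\|_1+\|z+h\|_1)/N$. Hölder's inequality and Theorem 2.5 give

$$\|R_3\|_p\le4C_{\bar p}\,\mathrm{Lip}(g)\Big(\frac{\|z\|_1+\|z+h\|_1}{N}\Big)^{1/p-1/\bar p}\|h\|_q .$$

Divide by $\|h\|_q$ and let $\|h\|_q\to0$. Then let $\beta\downarrow0$ and $N\to\infty$. □

**Remark 3.2** On $L^\infty(0,1)$ take $z(s)=-s^{1/\alpha}$ and $h=-2z1_{|z|\le\eta}$, an example of the kind used in [11, 23]. Then $R(z,h)=-h/2$, and $\|h\|_p$ has order $\eta^{1+\alpha/p}$ for every $p$. So Theorem 3.5 fails for $p=q$, and the exponent $\theta_\alpha$ cannot be improved.

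## 4 Chen-Mangasarian Smoothing Function

Let $\varrho$ be a bounded probability density with $M=\int|s|\varrho(s)ds<\infty$. Following [4, 15], for $\mu>0$ put $g_\mu(t)=\int(t-\mu s)_+\varrho(s)ds$ and $\Pi_\mu(z)=g_\mu(z)$. Examples are the CHKS function $(t+\sqrt{t^2+4\mu^2})/2$ and the neural network function $\mu\ln(1+\exp(t/\mu))$. Integrating the kernels gives

$$\Pi_\mu(z)=\int P_K(z-\mu se)\varrho(s)ds,\qquad \nabla\Pi_\mu(z)=\int\nabla P_K(z-\mu se)\varrho(s)ds . \tag{4.1}$$

In particular $0\preceq\nabla\Pi_\mu(z)\preceq I$, the map $\Pi_\mu$ is monotone and nonexpansive on $L^2$, and

$$\|\Pi_\mu(z)-P_K(z)\|_\infty\le M\mu . \tag{4.2}$$

Let $1<p<q\le\infty$. The first proposition says that smoothing acts like a margin $(1,\mu)$ at every point.

**Proposition 4.1** *For $w\in L^2$ and $h\in L^2\cap L^q$,*

$$\|\Pi_\mu(w+h)-\Pi_\mu(w)-\nabla\Pi_\mu(w)h\|_p\le C\|h\|_q(\|h\|_q/\mu)^{\theta_1}.$$

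**Proof.** Put $z_s=w+h-\mu se$. By (4.1), the element on the left is $-\int R(z_s,-h)\varrho(s)ds$. By Jensen's inequality and Fubini's theorem,

$$\Big(\int\|\varphi_\eta(z_s)\|_p\,\varrho(s)ds\Big)^p\le\frac{\sup\varrho}\mu\int_{\mathbb R}\varphi_\eta(t)^pdt\le C\eta^p\frac\eta\mu .$$

Integrate (3.6) and conclude as in Corollary 3.4 (ii), with $\alpha=1$ and $\gamma=\mu$. □

The second proposition replaces the Jacobian consistency estimate of [15, Theorem 4.10]. It requires no comparison between $\mu$ and the eigenvalues.

**Proposition 4.2** *For $z,w\in L^2$ with $t=\|w-z\|_q<\infty$,*

$$\|\Pi_\mu(w)-P_K(z)-\nabla\Pi_\mu(w)(w-z)\|_p\le\omega_z(2t)+C\mu .$$

**Proof.** With $w_s=w-\mu se$, the element on the left is

$$\int\big[R(z,w_s-z)-\mu s\,\nabla P_K(w_s)e\big]\varrho(s)ds .$$

The first term in brackets has norm at most $\omega_z(2t)$ if $\mu|s|\le t$, and at most $4C_p\mu|s|$ otherwise. The second has norm at most $\mu|s|$. □

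## 5 Regularized Residual Function

### 5.1 Nonsingularity

Dividing $y$ and $F$ by $\varepsilon$, we take $\varepsilon=1$ in (1.1). We impose the following condition.

**Assumption (A)** *The exponents satisfy $1<p\le2\le q\le\infty$ and $p<q$. The map $F:L^2\to L^q$ is monotone and differentiable, and for some $\kappa\ge1$ and all $x,x',u\in L^2$,*

$$\|F'(x)u\|_q\le\kappa\|u\|_p,\qquad \|F'(x)u-F'(x')u\|_q\le\kappa\|x-x'\|_2\|u\|_2 .$$

This is the counterpart of the smoothing property used in [11, 23]. It can hold with a fixed $\kappa$ while both the rank and the number of constraints grow.

**Example 5.1** Let $E$ be the orthogonal projection onto a subspace on which $\|u\|_q\le\beta\|u\|_2$, where $q>2$. Let $f$ be monotone on that subspace, with $f'$ bounded by $\ell$ and $\ell$-Lipschitz in the Euclidean sense. For $b\in L^q$, the map $F(x)=f(Ex)+b$ satisfies (A) with $p=2$ and $\kappa=\max\{1,\beta\ell\}$. Two families of such subspaces are known.

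- A random subspace of the symmetric $r\times r$ matrices, of dimension at most $r^{1+2/q}$, has $\beta=O(1)$ with high probability, by Dvoretzky's theorem [8].
- The span of the Pauli products acting on at most $k$ of $N$ qubits has $\beta\le3^{k/2}$ for $q=4$ and every $N$ [16]. This covers fitting a positive semidefinite matrix to $k$-body marginals.

Define on $L^q$

$$H(z)=z+F(P_K(z)),\qquad H_\mu(z)=z+F(\Pi_\mu(z)),\qquad J_\mu(z)=I+F'(\Pi_\mu(z))\nabla\Pi_\mu(z).$$

The equation $H_\mu(z)=0$ is the regularized smoothing system of [15], written in the variable $z=x-y$. Since $I+F$ is strongly monotone and Lipschitz on $L^2$, problem (1.1) has a unique solution $(x^*,y^*)$. The unique zero of $H$ is $z^*=x^*-y^*=-F(x^*)\in L^q$.

**Proposition 5.1** *Under (A), for $z,z'\in L^q$ and $\mu>0$:*

*(a) $(2\kappa)^{-1}\|z-z'\|_q\le\|H(z)-H(z')\|_q\le2\kappa\|z-z'\|_q$.*

*(b) $\|H_\mu(z)-H(z)\|_q\le\kappa M\mu$.*

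*(c) If $S=F'(x)$ and $V$ is self-adjoint with $0\preceq V\preceq I$, then $I+SV$ has an inverse on $L^q$ of norm at most $2\kappa$. In particular this holds for $J_\mu(z)$.*

**Proof.** Let $u=P_K(z)-P_K(z')$. Firm nonexpansiveness and monotonicity give

$$\|u\|_2^2\le\langle u,z-z'\rangle\le\langle u,H(z)-H(z')\rangle .$$

So $\|u\|_2$ is at most each of $\|z-z'\|_q$ and $\|H(z)-H(z')\|_q$. These two norms differ by at most $\kappa\|u\|_2$, which proves (a). Part (b) follows from (4.2).

For (c), let $f\in L^q$. By the Lax-Milgram lemma, $(I+V^{1/2}SV^{1/2})a=V^{1/2}f$ has a unique solution, and $\|a\|_2\le\|f\|_2$. Then $u=f-SV^{1/2}a$ is the unique solution of $u+SVu=f$, and $\|u\|_q\le2\kappa\|f\|_q$. □

### 5.2 Margin under random perturbation

Bounds on the expected number of eigenvalues in a short interval go back to Wegner [24]. Obtaining them by integration by parts is a familiar idea in random matrix theory and free probability; see, e.g., [2]. Here the random element is defined implicitly by (1.1), and monotonicity supplies the signs that the argument needs.

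First consider Case I. The component $\mathcal J_\nu$ has dimension $n_\nu=r_\nu+d_\nu r_\nu(r_\nu-1)/2$, where $d_\nu$ is its Peirce constant. Put $D=\max\{1,\max_\nu d_\nu/2\}$. Then $D=1$ for every product of orthants and real or complex semidefinite cones. A second-order cone in $\mathbb R^m$ has $d_\nu=m-2$.

Let $\xi$ be the centered Gaussian element with independent components of covariance $(\tau_\nu/n_\nu)I$, so that $\mathbb E\|\xi\|_2^2=1$. For an orthant, its entries are standard normal. For symmetric matrices, it is a Gaussian orthogonal ensemble with spectrum of order one.

**Theorem 5.2** *In Case I, let $F$ satisfy (A), and replace it by $F+\sigma\xi$ with $\sigma>0$. Then*

$$\mathbb E\big[\tau(|z^*|\le t)^2\big]\le12\kappa^2D\,t/\sigma\qquad\text{for all } t>0 .$$

**Proof.** With $H$ denoting the unperturbed residual, $z=z^*$ solves $H(z)=-\sigma\xi$. By Proposition 5.1 (a), $z$ is a bi-Lipschitz function of $\xi$, so almost surely it has no zero eigenvalue. At such a point $P_K$ is continuously differentiable, and

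$$\partial z/\partial\xi=-\sigma B,\qquad B=(I+SV)^{-1},\qquad S=F'(z_+),\qquad V=\nabla P_K(z).$$

Choose an orthonormal basis adapted to the Peirce decomposition of a Jordan frame of $z$. Each basis vector $a$ lies in one component and is an eigenvector of every $T_z[k]$. We claim that

$$\beta\triangleq\langle a,Ba\rangle\ge(2\kappa)^{-2}. \tag{5.1}$$

Let $Va=va$ and $u=Ba$. Then

$$\|Vu\|_2^2\le\langle Vu,u\rangle\le\langle Vu,u+SVu\rangle=v\beta .$$

If $Vu=0$, then $u=a$ and $\beta=1$. Otherwise $\beta>0$ and $\|Vu\|_2\le\sqrt\beta$. In that case $1=\beta+\langle a,SVu\rangle\le\beta+\kappa\sqrt\beta$, which proves (5.1).

Let $\Phi$ be the Löwner operator of $\phi(s)=s/\sqrt{s^2+t^2}$. The kernel $\phi^{[1]}$ is nonnegative, and it is at least $1/(3t)$ on $[-t,t]^2$. Gaussian integration by parts gives

$$\sigma\,\mathbb E\sum_\nu\frac{\tau_\nu}{n_\nu}\sum_{a\in\mathcal J_\nu}\langle a,\nabla\Phi(z)Ba\rangle=-\mathbb E\langle\xi,\Phi(z)\rangle\le1, \tag{5.2}$$

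where the inner sum runs over the basis vectors. By (5.1), every term in it is nonnegative.

Suppose that $k_\nu$ eigenvalues of $z_\nu$ lie in $[-t,t]$. Then at least $k_\nu+d_\nu k_\nu(k_\nu-1)/2$ terms are at least $1/(12\kappa^2t)$. This count is at least $n_\nu(k_\nu/r_\nu)^2/D$. Indeed, for $d_\nu\le2$ the ratio $(k+d_\nu k(k-1)/2)/k^2$ is nonincreasing in $k$. For $d_\nu>2$ the count is at least $k_\nu^2$, while $n_\nu\le d_\nu r_\nu^2/2$. Thus (5.2) gives

$$\mathbb E\sum_\nu\tau_\nu(k_\nu/r_\nu)^2\le12\kappa^2Dt/\sigma .$$

Since $\tau(|z|\le t)=\sum_\nu\tau_\nu k_\nu/r_\nu$, Jensen's inequality completes the proof. □

The second model gives a linear bound and is valid in both cases. Let $a_1,\dots,a_m,b\in L^\infty$ and $Ax=(\langle a_i,x\rangle)_{i=1}^m$. Let $\zeta=(\zeta_0,\zeta')$ be standard Gaussian in $\mathbb R\times\mathbb R^m$. The least-squares problem

$$\min_{x\in K}\ \tfrac12\|x\|_2^2+\tfrac12|Ax-\sigma\zeta'|^2+\langle b,x\rangle-\sigma\zeta_0\tau(x) \tag{5.3}$$

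is (1.1) for $F(x)=A^*Ax+b$, perturbed by $-\sigma(\zeta_0e+A^*\zeta')$. Deterministic measurements are absorbed in $b$. Assumption (A) holds with $q=\infty$, every $1<p\le2$, and $\kappa=\max\{1,\sum_i\|a_i\|_\infty^2\}$.

**Theorem 5.3** *For problem (5.3) with $\sigma>0$, in Case I or II,*

$$\mathbb E\,\tau(|z^*|\le t)\le12\kappa\,t/\sigma\qquad\text{for all } t>0 .$$

**Proof.** Use the CHKS function, which is analytic for $\mu>0$, and put $\Pi_0=P_K$. Consider the equation

$$u+A\Pi_\mu(z)=\sigma\zeta',\qquad\text{where } z=A^*u-b+\sigma\zeta_0e . \tag{5.4}$$

Its left side is strongly monotone in $u\in\mathbb R^m$, so it has a unique solution. For $\mu=0$ it gives $z=z^*$. By (4.2), $z\to z^*$ in $L^\infty$ as $\mu\downarrow0$.

Let $\mu>0$ and $V=\nabla\Pi_\mu(z)$. The solution is Lipschitz and continuously differentiable in $\zeta$, and

$$\partial z/\partial\zeta'=\sigma A^*(I+AVA^*)^{-1}.$$

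Define the bounded vector field $X(\zeta)=(1,Ag_\mu'(z))$. Since $g'_\mu(z)=Ve$, differentiating (5.4) shows that, along $X$, the derivative of $u$ is zero and that of $z$ is $\sigma e$. By convexity of $g_\mu$, the operator $W=T_z[(g'_\mu)^{[1]}]$ is positive semidefinite. Hence

$$\operatorname{div}X=\sigma\,\mathrm{Trace}\big[AWA^*(I+AVA^*)^{-1}\big]\ge0 .$$

Let $\phi(s)=\frac12(1+s/\sqrt{s^2+t^2})$ and $f=\tau(\phi(z))\in[0,1]$. Gaussian integration by parts gives

$$\sigma\,\mathbb E\,\tau(\phi'(z))\le\mathbb E\operatorname{div}(fX)=\mathbb E\big[f\,\zeta^TX\big]\le\mathbb E|\zeta_0|+\mathbb E\|A^*\zeta'\|_2\le2\kappa .$$

Let $\mu\downarrow0$, and use $\phi'\ge(6t)^{-1}1_{[-t,t]}$. □

**Lemma 5.4** *Let $k\in\{1,2\}$, and let a random element $z$ satisfy $\mathbb E[\tau(|z|\le t)^k]\le t/t_0$ for all $t>0$. For each $0<\alpha<1/k$, it almost surely has a margin $(\alpha,\gamma)$ with $\gamma\le t_0$ and $\mathbb E\ln(t_0/\gamma)\le C$.*

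**Proof.** Put $\Lambda=\max\{1,\sup_{t>0}(t_0/t)^\alpha\tau(|z|\le t)\}$. Splitting $(0,t_0]$ into dyadic intervals gives

$$\mathbb E\Lambda^k\le1+\sum_{j\ge0}2^{k\alpha(j+1)}2^{-j}\le C .$$

Take $\gamma=t_0\Lambda^{-1/\alpha}$ and apply Jensen's inequality. □

## 6 Algorithm and Convergence

The algorithm keeps the outer and inner iterations of [10, 15]. Its smoothing parameter is chosen from the residual and $\kappa$, without reference to eigenvalues.

**ALGORITHM**

**Step 0** Choose $z^0\in L^q$ and set $k=0$.

**Step 1** Let $\rho_k=\|H(z^k)\|_q$. Stop if $\rho_k=0$.

**Step 2** Set $\mu=\rho_k^2$ and $\hat z=z^k-J_\mu(z^k)^{-1}H_\mu(z^k)$. If $\|H(\hat z)\|_q\le\rho_k/2$, set $z^{k+1}=\hat z$ and go to Step 4.

**Step 3** Set $\mu=\rho_k/(4\kappa M)$ and $v=z^k$.

- **Step 3.1** Solve $J_\mu(v)d=-H_\mu(v)$.
- **Step 3.2** Take the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $\|H_\mu(v+sd)\|_q\le(1-s/2)\|H_\mu(v)\|_q$. Replace $v$ by $v+sd$.
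- **Step 3.3** If $\|H_\mu(v)\|_q>\rho_k/4$, return to Step 3.1. Otherwise set $z^{k+1}=v$.

**Step 4** Increase $k$ by one and return to Step 1.

For $0<\delta\le1/3$, let $N(\delta)$ be the number of Newton systems solved before $\rho_k\le\delta$. At that point $\|z^k-z^*\|_q\le2\kappa\delta$. We write $\Gamma$ for varying numbers of the form $C\kappa^C$. Statements about rates refer to runs that do not terminate finitely.

**Theorem 6.1** *Let (A) hold, in Case I or II.*

*(i) The algorithm is well defined, and $\rho_{k+1}\le\rho_k/2$ for all $k$. Step 2 is eventually always accepted, and $z^k\to z^*$ Q-superlinearly in $L^q$.*

*(ii) If $z^*$ has margin $(\alpha,\gamma)$ with $0<\alpha<p$ and $\gamma\le1$, then the Q-order is at least $1+\theta_\alpha$, and*

$$N(\delta)\le\Gamma\Big(1+\rho_0+\ln\frac1\gamma\Big)+\frac{\ln\ln(1/\delta)}{\ln(1+\theta_\alpha)} . \tag{6.1}$$

**Proof.** All Newton systems are solvable by Proposition 5.1 (c).

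We first analyze Step 3. Put $\chi=\|H_\mu(v)\|_q$. By Proposition 5.1, we have $\chi\le5\rho_k/4$ throughout this step, and $\|d\|_q\le2\kappa\chi$. In particular $\chi/\mu\le5\kappa M$. Taylor's formula for $F$ and Proposition 4.1 give

$$\begin{aligned}\|H_\mu(v+sd)-(1-s)H_\mu(v)\|_q&\le C\kappa\|sd\|_q\big(\|sd\|_q/\mu\big)^{\theta_1}+\tfrac\kappa2\|sd\|_q^2\\&\le\Gamma s\chi\,(s^{\theta_1}+s\rho_k).\end{aligned}$$

The accepted step therefore satisfies $s\ge1/(\Gamma(1+\rho_k))$. Since $\chi$ has to decrease by a factor of at most five, Step 3 ends after at most $\Gamma(1+\rho_k)$ systems. Proposition 5.1 (b) then gives $\rho_{k+1}\le\rho_k/2$.

Every outer iteration thus halves the residual, and $\sum_k\rho_k\le2\rho_0$. Consequently any residual level $\rho'\le1$ is reached after at most

$$\Gamma\big(1+\rho_0+\ln(1/\rho')\big) \tag{6.2}$$

Newton systems.

We next analyze Step 2. Put $x=\Pi_\mu(z^k)$ and $S=F'(x)$. From $H(z^*)=0$ we get

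$$J_\mu(z^k)(\hat z-z^*)=S\big[\nabla\Pi_\mu(z^k)(z^k-z^*)-x+x^*\big]+\big[F(x^*)-F(x)-S(x^*-x)\big].$$

Let $t=\|z^k-z^*\|_q\le2\kappa\rho_k$. By Proposition 4.2, the first term has $L^q$ norm at most $\kappa(\omega_{z^*}(2t)+C\mu)$. The second has norm at most $\frac\kappa2(t+M\mu)^2$. As $\mu=\rho_k^2$, Proposition 5.1 yields

$$\|H(\hat z)\|_q\le\Gamma\big(\omega_{z^*}(4\kappa\rho_k)+\rho_k^2\big)\qquad\text{whenever }\rho_k\le1 . \tag{6.3}$$

By Corollary 3.4 (i), the right side is $o(\rho_k)$. Together with Proposition 5.1 (a), this proves (i).

Now assume the margin condition, and write $\theta=\theta_\alpha\in(0,1)$. By (6.3) and Corollary 3.4 (ii), there is $\bar\rho=\gamma/\Gamma\le1$ such that

$$\|H(\hat z)\|_q/\bar\rho\le(\rho_k/\bar\rho)^{1+\theta}\qquad\text{whenever }\rho_k\le1 .$$

Once $\rho_k\le\bar\rho\exp(-1/\theta)$, Step 2 is accepted at every later iteration, and $\rho_{k+j}\le\exp(-(1+\theta)^j)$. The work needed to reach that level is bounded by (6.2). This proves (6.1). □

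**Remark 6.1** Without a norm gap, noise does not make the unsmoothed Newton iteration uniformly superlinear. On $\mathbb R^n$ with equal weights, take $F(x)_i=x_i-x_{i-1}+b_i$, where $x_0=0$. This map is monotone, and $F'$ has norm at most two on every $L^p$.

Let $l=\lfloor\frac14\log_2n\rfloor$ and $b=\bar b+\xi$. Here $\bar b_1=-2\sqrt n$, $\bar b_i=n^{1/8}$ for $2\le i\le l$, and $\bar b_i=0$ otherwise, so that $\|\bar b\|_2\le3$. With probability tending to one, $|\xi_i|<n^{1/8}$ for all $i\le l$. For large $n$, induction on $2z_i^*=z_{i-1}^*-b_i$ then gives

$$z_i^*\ge2^{1-i}\sqrt n-2n^{1/8}\ge2^{-i}\sqrt n\qquad(i\le l).$$

For Newton's method on $H$, $z_{i-1}^k<0$ implies $z_i^{k+1}<0$ when $2\le i\le l$. Starting from $z^0=-b$, we therefore have $z^k_{k+2}<0$, and $\|z^k-z^*\|_2\ge2^{-k-2}$ for all $k\le l-2$.

With a norm gap, Section 5.2 removes the hypothesis on the solution from (6.1).

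**Theorem 6.2** *Let $0<\sigma\le1$. Run the algorithm on the perturbed map $F_\sigma$ from $z^0=-F_\sigma(0)$, in either of the following settings.*

*(a) $\mathcal J$ is any Euclidean Jordan algebra, $F$ satisfies (A), and $F_\sigma=F+\sigma\xi$. Let $\theta=\theta_\alpha$ with any $0<\alpha<1/2$, and let $D$ be as in Theorem 5.2.*

*(b) $\mathcal J$ is any algebra of Case I or II, and the problem is (5.3), with $q=\infty$ and $\kappa$ as given there. Let $\theta$ be any number in $(0,1)$, and put $D=1$.*

*Then almost surely the iterates converge with Q-order at least $1+\theta$, and*

$$\mathbb E\,N(\delta)\le C\kappa^C\Big(1+\|F(0)\|_2+\ln\frac D\sigma\Big)+\frac{\ln\ln(1/\delta)}{\ln(1+\theta)} .$$

*The constant $C$ depends only on the smoothing function and on $p,q,\alpha$ in (a), or on $\theta$ in (b). It is independent of the dimension and the rank of $\mathcal J$.*

**Proof.** The initial residual is $F(P_K(z^0))-F(0)$, so $\rho_0\le\kappa\|z^0\|_2$. In both settings this gives $\mathbb E\rho_0\le\kappa(\|F(0)\|_2+2\kappa)$.

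In (a), apply Lemma 5.4 to Theorem 5.2, with $k=2$ and $t_0=\sigma/(12\kappa^2D)$. In (b), choose $p\in(1,2]$ with $\alpha=p\theta<1$, which does not affect the iterates. Then apply Lemma 5.4 to Theorem 5.3, with $k=1$ and $t_0=\sigma/(12\kappa)$.

In either setting, $z^*$ almost surely has a margin $(\alpha,\gamma)$ with $\gamma\le1$ and

$$\mathbb E\ln(1/\gamma)\le C+\ln(12\kappa^2D/\sigma).$$

Apply Theorem 6.1 (ii) and take expectations in (6.1). □

We do not know whether the range $\alpha<1/2$ in (a) can be enlarged to $\alpha<1$. Such an improvement would reduce the coefficient of $\ln\ln(1/\delta)$.
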